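\documentclass[11pt, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsthm, amsfonts, amsmath, amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of cutoff for the randomized systematic scan on the mean-field Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    We revisit the randomized systematic scan for the Ising model on the complete graph $K_n$, where each step resamples $k$ distinct random spins in a random order. For $\beta<1$ and $k=o(n^{1/3})$, Jeon proved cutoff at time $n\log n/(2k(1-\beta))$ with window $n/k$, using a coupling in four stages. We give a short self-contained proof in which that construction is replaced by the chain rule for relative entropy and the spectral gap. The same proof gives cutoff with window $n/k$, at an explicit time, for every $1\le k\le n$.
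\end{abstract}

\maketitle

{\footnotesize
    \noindent {\em 2020 Mathematics Subject Classification.} Primary: 60J10; Secondary: 60G09, 82C20.

    \noindent {\em Keywords and phrases.} Curie--Weiss model, randomized scan, cutoff, relative entropy, exchangeability.
}

\section{Introduction}

The Ising model on the complete graph is the simplest model of a ferromagnet with a phase transition, and it is a standard test case for methods that locate mixing times. This paper gives a new proof of cutoff for its randomized systematic scan at high temperature.

To \emph{update} a vertex is to resample its spin from the Gibbs measure $\pi$ conditioned on all other spins. The Glauber dynamics updates one uniform vertex per step. The \emph{randomized systematic scan} of Jeon \cite{Jeo23} has a parameter $k=k(n)\in\{1,\dots,n\}$. In each step it draws a uniform list of $k$ distinct vertices and updates them in the listed order.

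Write $P$ for the transition matrix. The worst-case distance from equilibrium at time $t\ge0$ is
\begin{equation*}
    d_n(t):=\max_{\sigma}\big\|P^{\lfloor t\rfloor}(\sigma,\cdot)-\pi\big\|_{TV}.
\end{equation*}
There is \emph{cutoff} at $t_n$ with window $w_n$ when $w_n=o(t_n)$ and
\begin{equation*}
    \lim_{\gamma\to\infty}\liminf_{n\to\infty}d_n(t_n-\gamma w_n)=1,
    \qquad
    \lim_{\gamma\to\infty}\limsup_{n\to\infty}d_n(t_n+\gamma w_n)=0.
\end{equation*}
The result we reprove is \cite[Theorem 1.1]{Jeo23}. Here $\beta$ is the inverse temperature.

\begin{theorem}[Jeon]\label{thm:jeon}
    Fix $0<\beta<1$ and let $k=o(n^{1/3})$. The randomized systematic scan has cutoff with window $n/k$ at
    \begin{equation*}
        t_n:=\frac{n\log n}{2k(1-\beta)}.
    \end{equation*}
\end{theorem}

Our argument never needs $k$ to be small, so we carry it out for all $k$. Put
\begin{equation}\label{eq:lambda}
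    \lambda:=1-\Big(1-\beta+\frac{\beta}{n}\Big)\frac1n\sum_{l=0}^{k-1}\Big(1+\frac{\beta}{n}\Big)^{l},
    \qquad
    t_n^*:=\frac{\log n}{2\log(1/\lambda)}.
\end{equation}

\begin{theorem}\label{thm:all}
    Fix $0<\beta<1$ and let $1\le k\le n$ be arbitrary. The randomized systematic scan has cutoff at $t_n^*$ with window $n/k$. If $k=O(n/\log n)$, then $t_n^*$ may be replaced by $t_n$.
\end{theorem}

The main difficulty is the upper bound. A routine contraction estimate brings two copies of the chain within Hamming distance $O(\sqrt n)$ by time $t_n^*$, and only $O(n/k)$ further steps are available. In \cite{Jeo23} one first makes the two magnetizations equal, and then makes two auxiliary two-coordinate chains meet. The copies can jump over each other within a step, so both tasks split into stages with their own couplings and hitting time estimates. This is also the source of the restriction on $k$.

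We do not make two copies meet. We run one copy for $\lceil n/k\rceil$ steps beyond $t_n^*$ and reveal its spins one at a time. A spin updated during those steps is nearly fair given the earlier ones, because it was drawn in a weak field. A spin that was not updated is nearly fair too, because it is exchangeable with many spins that have since been overwritten, and their average is small. The relative entropy is therefore bounded, and the spectral gap completes the proof. No two-coordinate chain, vertex rematching, burn-in or hitting time estimate is needed.

Section 2 contains the contraction and second moment estimates. Section 3 proves the upper bound and then the lower bound. Every lemma we use is proved here. The separate results of \cite{Jeo23} on the order of the mixing time for $\beta\ge1$ are not treated.

\subsection{Background and previous research}

For $k=1$, Theorem \ref{thm:jeon} is due to Levin, Luczak and Peres \cite{LLP10}, whose two-coordinate chain is the basis of \cite{Jeo23}. The approach to the critical point is analyzed in \cite{DLP09}, and the limit profile in \cite{KP25}. Pedrotti and Salez \cite{PS26} bound the mixing window of a continuous-time process by its inverse local Poincar\'e constant; that criterion does not identify the cutoff time.

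Scans in a fixed order mix rapidly under Dobrushin-type conditions \cite{DGJ08}. Blanca and Rafid \cite{BR26} proved cutoff for the fixed-order scan of the mean-field Potts model, including the Ising case. Their method is the closest to ours: the last phase of their coupling bounds a relative entropy over one full scan. A full scan overwrites every spin. For $k=o(n)$, a positive fraction of the spins survives any $O(n/k)$ steps, and our exchangeability argument is what deals with those spins.

Several ingredients are borrowed. The contraction in Proposition \ref{prop:contraction} is from \cite{LLP10, Jeo23}, and the number $\lambda$ already occurs in the proof of \cite[Proposition 2.1]{Jeo23}. The monotonicity argument of Lemma \ref{lem:partial} and the choice of starting state in the lower bound also follow these two papers. That contraction implies a spectral gap is due to M.-F.~Chen; see \cite[Theorem 13.1]{LP17}. The passage from bounded entropy to mixing is the argument of Salez \cite[Lemma 7]{Sal24}. Entropy bounds for part of an exchangeable vector are familiar from finite de Finetti theorems \cite{Sta78, GK21}, and entropy relative to product measures was applied to sharp mixing in \cite{GJMM21}.

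\section{Preliminaries}

Fix $0<\beta<1$. The letters $c,C$ denote positive constants that depend only on $\beta$ and may change between occurrences. We assume that $n$ exceeds a threshold depending only on $\beta$.

Let $V=\{1,\dots,n\}$ and $\Omega=\{-1,1\}^V$. For $D\subset V$ put $M_D(\sigma):=\sum_{v\in D}\sigma(v)$, and call $M:=M_V$ the \emph{magnetization}. With $\pi_0$ the uniform measure on $\Omega$, the Gibbs measure is
\begin{equation*}
    \pi(\sigma)=Z^{-1}e^{\beta M(\sigma)^2/(2n)}\pi_0(\sigma).
\end{equation*}
If $G$ is a standard Gaussian, then $e^{x^2/2}=\E e^{xG}$, so $Z=\E\cosh^n(G\sqrt{\beta/n})\le\E e^{\beta G^2/2}=(1-\beta)^{-1/2}$. Hence
\begin{equation}\label{eq:pi}
    \pi\ge\sqrt{1-\beta}\;\pi_0.
\end{equation}

To construct the chain, let the blocks $(v_{kt+1},\dots,v_{kt+k})$, $t\ge0$, be independent uniform lists of $k$ distinct vertices. Independently of these, let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Set $b:=\beta/n$ and $Y_0:=\sigma$. The field at the $i$-th update is
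\begin{equation*}
    h_i:=b\,\big(M(Y_{i-1})-Y_{i-1}(v_i)\big).
\end{equation*}
The \emph{intermediate state} $Y_i$ is obtained from $Y_{i-1}$ by setting the spin at $v_i$ to $+1$ if $U_i\le(1+\tanh h_i)/2$, and to $-1$ otherwise. The scan is $X_t:=Y_{kt}$, and we write $\Prob_\sigma,\E_\sigma$ to indicate the starting state. The following facts are immediate.
\begin{enumerate}
    \item[(a)] Given $Y_0,\dots,Y_{i-1}$ and all the vertices $v_1,v_2,\dots$, the new spin $Y_i(v_i)$ has mean $\tanh h_i$.
    \item[(b)] If $kt<i\le k(t+1)$, then $v_i$ is uniform on $V$ and independent of $X_t$. Moreover $Y_{i-1}(v_i)=X_t(v_i)$, since no vertex is repeated in a block.
    \item[(c)] In law, the dynamics commutes with permutations of $V$ and with the flip $\sigma\mapsto-\sigma$.
    \item[(d)] The \emph{grand coupling}, which uses the same $(v_i,U_i)$ for all starting states, preserves the coordinatewise order.
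\end{enumerate}

Define $a_0:=1$ and
\begin{equation}\label{eq:rec}
    a_j:=(1+b)\big(a_{j-1}-1/n\big),\qquad 1\le j\le n.
\end{equation}
Then $a_{j-1}-a_j=(1-\beta+b)(1+b)^{j-1}/n$, so the $a_j$ decrease and $a_k=\lambda$. As $n\to\infty$,
\begin{equation}\label{eq:limit}
    a_n\longrightarrow\frac{1-(1-\beta)e^\beta}{\beta}>0.
\end{equation}
Thus $c\le a_j\le1$ for all $j$. Together with \eqref{eq:lambda} and $\log(1/\lambda)\le(1-\lambda)/\lambda$, this gives
\begin{equation}\label{eq:rate}
    \lambda\ge c,\qquad
    \frac{(1-\beta)k}{n}\le1-\lambda\le\log\frac1\lambda\le\frac{(1-\beta)k}{n}\Big(1+\frac{Ck}{n}\Big).
\end{equation}

Let $\dist$ denote the Hamming distance and $\|\cdot\|_p$ the norm of $L^p(\pi)$.

\begin{proposition}\label{prop:contraction}
    Under the grand coupling, the copies started from $\sigma$ and $\widetilde\sigma$ satisfy
    \begin{equation}\label{eq:contraction}
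        \E\dist(Y_j,\widetilde Y_j)\le a_j\dist(\sigma,\widetilde\sigma),\qquad 0\le j\le k.
    \end{equation}
    Moreover, $P$ is self-adjoint on $L^2(\pi)$, and $\|Pg\|_2\le\lambda\|g\|_2$ whenever $\E_\pi g=0$.
\end{proposition}

\begin{proof}
    Let $\Delta_j$ be the left side of \eqref{eq:contraction}. By (b), just before update $j$ the expected number of disagreements outside $v_j$ is $\Delta_{j-1}-\Delta_0/n$. The two new spins differ with conditional probability $\frac12|\tanh h_j-\tanh\widetilde h_j|$, which is at most $b$ times the number of disagreements outside $v_j$. So $\Delta_j\le(1+b)(\Delta_{j-1}-\Delta_0/n)$, and \eqref{eq:contraction} follows from \eqref{eq:rec}.

    The update $P_v$ of a vertex $v$ is a conditional expectation under $\pi$, hence self-adjoint. The operator $P$ is the average of $P_{v_1}\cdots P_{v_k}$ over a set of lists closed under reversal, so it is self-adjoint too. By \eqref{eq:contraction}, applying $P$ multiplies the Lipschitz constant of a function by at most $\lambda$. Every nonconstant eigenfunction therefore has its eigenvalue in $[-\lambda,\lambda]$, which proves the last claim.
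\end{proof}

The next estimate is used in both the upper and the lower bound.

\begin{lemma}[Second moment]\label{lem:second}
    For all $\sigma\in\Omega$ and all integers $t\ge0$,
    \begin{align}
        \E_\sigma M(Y_i)^2&\le\lambda^{2t}M(\sigma)^2+Cn &&\text{for } i\ge kt,\label{eq:second}\\
        \E_\sigma h_i^2&\le2\lambda^{2t}M(\sigma)^2/n^2+C/n &&\text{for } i>kt.\label{eq:field}
    \end{align}
    Also $\E_\pi M^2\le Cn$.
\end{lemma}

\begin{proof}
    First let $0\le j\le k$. Flipping $|M(\sigma)|$ majority spins of $\sigma$ produces a rearrangement $\widetilde\sigma$ of $-\sigma$. By (c), $\E_{\widetilde\sigma}M(Y_j)=-\E_\sigma M(Y_j)$. Since $M$ is $2$-Lipschitz, \eqref{eq:contraction} gives
    \begin{equation*}
        |\E_\sigma M(Y_j)|\le a_j|M(\sigma)|.
    \end{equation*}
    Let $\delta$ be the largest of the standard deviations of $M(Y_0),\dots,M(Y_k)$. By (b),
    \begin{equation*}
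        M(Y_j)=M(\sigma)-\sum_{i\le j}\sigma(v_i)+\sum_{i\le j}\big(Y_i(v_i)-\tanh h_i\big)+\sum_{i\le j}\tanh h_i.
    \end{equation*}
    The first sum comes from sampling without replacement, and the second is a martingale by (a). In each, the terms have variance at most $1$ and nonpositive covariances, so each sum has variance at most $k$. As $\tanh$ is $1$-Lipschitz, every term of the third sum has standard deviation at most $b(\delta+1)$. The triangle inequality and $kb\le\beta$ yield $\delta\le2\sqrt k+\beta(\delta+1)$, so $\delta^2\le Ck$. Therefore
    \begin{equation*}
        \E_\sigma M(Y_j)^2\le a_j^2M(\sigma)^2+Ck,\qquad 0\le j\le k.
    \end{equation*}
    Apply this to each completed block and then to the last, partial block. The additive errors total at most $Ck/(1-\lambda^2)+Ck\le Cn$ by \eqref{eq:rate}, which proves \eqref{eq:second}. Then \eqref{eq:field} follows from $h_i^2\le2(M(Y_{i-1})^2+1)/n^2$. Finally, take $i=kt$ in \eqref{eq:second}, average over $\sigma\sim\pi$, and let $t\to\infty$.
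\end{proof}

Observe that $t\ge t_n^*$ is equivalent to $\lambda^{2t}\le1/n$. From that time on, every partial sum of spins has a second moment of at most the order it would have for independent fair spins.

\begin{lemma}[Partial sums]\label{lem:partial}
    For every integer $t\ge t_n^*$, every $\sigma\in\Omega$ and every nonempty $D\subset V$,
    \begin{equation*}
        \E_\sigma M_D(X_t)^2\le C|D|.
    \end{equation*}
\end{lemma}

\begin{proof}
    Let $\mathbf 1$ be the all-plus state. By (d), $M_D(X_t)$ lies between its values in the copies started from $-\mathbf 1$ and $\mathbf 1$. So $\E_\sigma M_D(X_t)^2\le2\E_{\mathbf 1}M_D(X_t)^2$ by (c). Under $\Prob_{\mathbf 1}$ the spins are exchangeable, whence
    \begin{equation*}
        \frac{\E_{\mathbf 1}M_D(X_t)^2}{|D|}=1+(|D|-1)\,\E_{\mathbf 1}[X_t(1)X_t(2)].
    \end{equation*}
    The right side is affine in $|D|$. It equals $1$ at $|D|=1$, and it is at most $C$ at $|D|=n$ by \eqref{eq:second}.
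\end{proof}

\section{Main results: high temperature regime}

We prove a quantitative bound on each side of $t_n^*$ and then deduce Theorems \ref{thm:jeon} and \ref{thm:all}.

\subsection{Mixing time upper bound}

\begin{theorem}\label{thm:upper}
    For all $1\le k\le n$ and $\gamma\ge8$,
    \begin{equation*}
        d_n\Big(t_n^*+\frac{\gamma n}{k}\Big)\le\frac C\gamma.
    \end{equation*}
\end{theorem}

The proof has two parts. We first bound the relative entropy $H(\nu\,|\,\pi_0):=\sum_\eta\nu(\eta)\log\frac{\nu(\eta)}{\pi_0(\eta)}$ of the law $\nu$ of the chain shortly after $t_n^*$, and we then apply the spectral gap.

A single spin of mean $x$ has relative entropy $\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)\le x^2$ with respect to a fair spin, because $\log(1+y)\le y$. So if $\eta$ is a random configuration with law $\nu$ and $\prec$ is any total order on $V$, the chain rule for relative entropy gives
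\begin{equation}\label{eq:chain}
    H(\nu\,|\,\pi_0)\le\sum_{v\in V}\E\,\xi_v^2,
    \qquad\text{where}\quad
    \xi_v:=\E\big[\eta(v)\,\big|\,\eta(w),\ w\prec v\big].
\end{equation}

\begin{proposition}[Bounded entropy]\label{prop:entropy}
    Let $t=\lceil t_n^*\rceil$ and $s=\lceil n/k\rceil$. For every $\sigma\in\Omega$,
    \begin{equation*}
        H\big(P^{t+s}(\sigma,\cdot)\,\big|\,\pi_0\big)\le C.
    \end{equation*}
\end{proposition}

\begin{proof}
    Let $I:=\{kt+1,\dots,k(t+s)\}$, so that $n\le|I|\le2n$. The schedule $W:=(v_i)_{i\in I}$ is independent of $X_t$. Let $F$ be the set of vertices that occur in it. Condition on $W$, and write $\E^W$ for the conditional expectation. We apply \eqref{eq:chain} to the conditional law of $\eta=X_{t+s}$ with the following order: first the vertices outside $F$, in increasing order, and then the vertices of $F$, in the order of their \emph{last} updates.

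    \smallskip
    \noindent\emph{Vertices in $F$.} Let $i\in I$ be the last update of $v$, so $\eta(v)=Y_i(v_i)$. The vertices $w\prec v$ already carry their final spins in $Y_{i-1}$. By (a), $\xi_v=\E^W[\tanh h_i\mid\eta(w),\ w\prec v]$, and Jensen's inequality gives
    \begin{equation*}
        \E^W\xi_v^2\le\E^Wh_i^2.
    \end{equation*}
    Distinct vertices $v\in F$ correspond to distinct indices $i$.

    \smallskip
    \noindent\emph{Vertices outside $F$.} Let $A_\pm:=\{w:\sigma(w)=\pm1\}$. Given $v\notin F$, let $A$ be the one of these two sets that contains $v$, and put $D:=\{v\}\cup(A\cap F)$. The configurations $\eta$ and $X_t$ agree at $v$ and at all $w\prec v$, and no $w\prec v$ belongs to $D$. By (c), the law of $X_t$ is invariant under permutations of $D$, since these fix $\sigma$. Hence all the spins of $X_t$ in $D$ have the same conditional mean given $(X_t(w))_{w\prec v}$, and
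    \begin{equation*}
        \xi_v=\E^W\Big[\frac{M_D(X_t)}{|D|}\;\Big|\;X_t(w),\ w\prec v\Big].
    \end{equation*}
    Conditioning on $W$ fixes $D$ and does not change the law of $X_t$. Jensen's inequality and Lemma \ref{lem:partial} thus give
    \begin{equation*}
        \E^W\xi_v^2\le\frac{C}{|D|}=\frac{C}{1+|A\cap F|}.
    \end{equation*}

    \smallskip
    Now sum over $v$ and average over $W$. Relative entropy is convex, so
    \begin{equation}\label{eq:sum}
        H\big(P^{t+s}(\sigma,\cdot)\,\big|\,\pi_0\big)\le\sum_{i\in I}\E_\sigma h_i^2+C\sum_{A\in\{A_+,A_-\}}\E\frac{|A|}{1+|A\cap F|}.
    \end{equation}
    The first sum has at most $2n$ terms, each at most $C/n$ by \eqref{eq:field}.

    For the second sum, let $A$ be nonempty and put $N:=|A\cap F|$. A given vertex is missed by $W$ with probability $q:=(1-k/n)^s\le1/e$. Two given vertices are both missed with probability $\big(\frac{n-k}{n}\cdot\frac{n-k-1}{n-1}\big)^s\le q^2$. Therefore $\E N\ge|A|/2$ and $\Var N\le\E N$. By Chebyshev's inequality,
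    \begin{equation*}
        \E\frac1{1+N}\le\frac2{\E N}+\Prob\Big(N\le\frac{\E N}2\Big)\le\frac6{\E N}\le\frac{12}{|A|}.
    \end{equation*}
    So the second sum in \eqref{eq:sum} is at most $24$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
    Keep $t$ and $s$ as above, and write $\lfloor t_n^*+\gamma n/k\rfloor=t+s+r$. Then $r\ge(\gamma-4)n/k\ge\gamma n/(2k)$. By \eqref{eq:rate}, the number $L:=\lambda^{-r}$ satisfies $\log L\ge(1-\beta)\gamma/2$.

    Fix $\sigma$, and let $f$ be the density of $P^{t+s}(\sigma,\cdot)$ with respect to $\pi$. Proposition \ref{prop:entropy} and \eqref{eq:pi} give $\E_\pi[f\log f]\le C$. Split $f=f_1+f_2$, where $f_1$ equals $f$ on $\{f\le L\}$ and vanishes elsewhere. Since $\E_\pi f=1$ and $x\log x\ge-1$,
    \begin{equation*}
        \|f_1\|_2^2\le L,\qquad \E_\pi f_2\le\frac{\E_\pi[f\log f]+1}{\log L}\le\frac C\gamma.
    \end{equation*}
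    As $P$ is self-adjoint, $P^{t+s+r}(\sigma,\cdot)$ has density $P^rf$. By Proposition \ref{prop:contraction},
    \begin{equation*}
        \|P^rf-1\|_1\le\|P^r(f_1-\E_\pi f_1)\|_2+2\E_\pi f_2\le\lambda^r\sqrt L+\frac C\gamma=\frac1{\sqrt L}+\frac C\gamma.
    \end{equation*}
    The left side is twice the total variation distance, and $L^{-1/2}\le1/\log L\le C/\gamma$.
\end{proof}

\subsection{Mixing time lower bound}

\begin{theorem}\label{thm:lower}
    For all $1\le k\le n$ and all $\gamma\ge0$ with $\gamma n/k\le t_n^*$,
    \begin{equation*}
        d_n\Big(t_n^*-\frac{\gamma n}{k}\Big)\ge1-Ce^{-2(1-\beta)\gamma/3}.
    \end{equation*}
\end{theorem}

\begin{proof}
    We show that a small initial magnetization $m=M(\sigma)$ is close to $\lambda^tm$ at time $t$. Put $m_i:=\E_\sigma M(Y_i)$. For $kr<i\le k(r+1)$, facts (a) and (b) give
    \begin{equation*}
        m_i=m_{i-1}-m_{kr}/n+\E_\sigma\tanh h_i,
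        \qquad
        \E_\sigma h_i=b\,(m_{i-1}-m_{kr}/n).
    \end{equation*}
    Since $\tanh h\ge h-h^2$ for all real $h$, we obtain $m_i\ge(1+b)(m_{i-1}-m_{kr}/n)-\E_\sigma h_i^2$. This is the recursion \eqref{eq:rec} with an error term. Using $(1+b)^k\le e$ and \eqref{eq:field},
    \begin{equation*}
        m_{k(r+1)}\ge\lambda m_{kr}-Ck\Big(\frac{\lambda^{2r}m^2}{n^2}+\frac1n\Big).
    \end{equation*}
    Iterating over $r<t$, and then using $k/(1-\lambda)\le Cn$ and $\lambda\ge c$, we get
    \begin{equation}\label{eq:mean}
        \E_\sigma M(X_t)\ge\lambda^tm-\frac{Ck}{1-\lambda}\Big(\frac{\lambda^{t-1}m^2}{n^2}+\frac1n\Big)\ge\lambda^tm-C\Big(\frac{\lambda^tm^2}{n}+1\Big).
    \end{equation}

    Now take $t:=\lfloor t_n^*-\gamma n/k\rfloor$ and $\varepsilon:=(n\lambda^{2t})^{-1/3}$. By \eqref{eq:rate}, $n^{-1/3}\le\varepsilon\le e^{-2(1-\beta)\gamma/3}$. In particular $1\le\varepsilon n\le n$, so we may choose $\sigma$ with $\varepsilon n\le m\le3\varepsilon n$. The number $\mu:=\lambda^tm$ then satisfies $0<\mu\le n\le\varepsilon\mu^2$. By \eqref{eq:second} and \eqref{eq:mean},
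    \begin{equation*}
        \E_\sigma\big(M(X_t)-\mu\big)^2\le(\mu^2+Cn)-2\mu(\mu-C\varepsilon\mu-C)+\mu^2\le C\varepsilon\mu^2.
    \end{equation*}
    Lemma \ref{lem:second} also gives $\E_\pi M^2\le Cn\le C\varepsilon\mu^2$. Applying Markov's inequality to these two second moments,
    \begin{equation*}
        d_n(t)\ge\Prob_\sigma\big(M(X_t)>\mu/2\big)-\pi\big(M>\mu/2\big)\ge1-C\varepsilon. \qedhere
    \end{equation*}
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:jeon} and \ref{thm:all}]
    By \eqref{eq:rate}, $t_n/(1+Ck/n)\le t_n^*\le t_n$. In particular $n/k=o(t_n^*)$, so Theorems \ref{thm:upper} and \ref{thm:lower} give cutoff at $t_n^*$ with window $n/k$. The same inequalities show that $0\le t_n-t_n^*\le C\log n$. If $k=O(n/\log n)$, this difference is $O(n/k)$, so replacing $t_n^*$ by $t_n$ shifts $\gamma$ by a bounded amount. This covers $k=o(n^{1/3})$.
\end{proof}

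\begin{remark*}
    The assumption $\beta>0$ was used only to obtain $\lambda\ge c$. For $\beta=0$ we have $\lambda=1-k/n$, so the proof applies whenever $k\le n/2$, and Theorem \ref{thm:jeon} holds for $\beta=0$ as well.
\end{remark*}

\begin{remark*}
    For $k=n$, the number $\lambda$ converges to the limit in \eqref{eq:limit}. Since $e^\beta\ge1+\beta$, that limit is at most $\beta$, and $\beta<e^{-(1-\beta)}$. The coefficient of $\log n$ in the mixing time of the full scan with a fresh random order at each step is therefore strictly smaller than the value $1/(2(1-\beta))$ conjectured in \cite[Section 1]{Jeo23}. For the fixed-order scan, a smaller coefficient was found in \cite{BR26}.
\end{remark*}

\end{document}
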